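\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{1.5ex}{1.5ex}\medskip}

\title{Sparse Diffusion Strategies That Never Lose: A Stein Phenomenon for Adaptive Networks over Gaussian Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much penalized diffusion LMS can gain from sparsity when it is not allowed to lose on any other parameter vector. The noise is a Gaussian Markov random field, and the sparsification step is the proximal map of a penalty. In every dimension $M\ge3$ we construct a penalty such that, for each sufficiently small step-size, every node has a strictly smaller mean-square deviation (MSD) than under plain diffusion, for every parameter vector. On vectors with $s$ nonzero entries, the small-step ratio of the two MSDs can be brought arbitrarily close to $(s+r_{M-s})/M$, for all supports at once. The constants $r_n$ are universal and satisfy $r_n\le2$ and $r_n^{1/n}\to\sqrt2/e$. A matching converse holds for all weakly convex penalties. If $M\le2$, or if the penalty is convex or separable, a first-order gain at one vector forces a first-order loss at another.
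\end{abstract}

\begin{IEEEkeywords}
Diffusion LMS, adaptive networks, sparse estimation, Gaussian Markov random fields, admissibility, superharmonic priors.
\end{IEEEkeywords}

\section{Introduction}

A network of $N$ nodes receives a stream of noisy linear measurements of a vector $\theta_0\in\R^M$, and each node must estimate $\theta_0$ through exchanges with its neighbors. Diffusion strategies do this by alternating a local LMS update with local averaging \cite{CS,ChenSayed}. Di Lorenzo \cite{DL} extended them to noise that forms a Gaussian Markov random field (GMRF) across the nodes.

When $\theta_0$ may be sparse, it is common to pull the estimate toward zero at each iteration \cite{ZA,L0,DLS}. This helps on sparse vectors and introduces a bias on the others, and much of the design effort has gone into removing that loss. Four thresholding functions of decreasing bias are compared in \cite{DL}. The last of them, an $\ell_0$ rule, is reported to be no worse than plain diffusion at any sparsity level, in experiments where each entry of $\theta_0$ is $0$ or $1$ \cite[Fig.~5]{DL}. Two questions follow. Can a sparsification step be no worse than plain diffusion for \emph{every} $\theta_0$? If so, what is the best possible curve of MSD against sparsity?

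The available guarantees depend on the unknown vector. Chen, Gu and Hero \cite{CGH} prove that a convex penalty improves on LMS when an upper bound on its value at $\theta_0$ is known. The conditions in \cite{DLS} and \cite{Su} also involve $\theta_0$, and \cite{Su} identifies small nonzero entries as the weak point of $\ell_0$-LMS. Other methods change the architecture, by running two filters \cite{Arenas} or by keeping an unthresholded auxiliary vector \cite{Hu}. For the latter, an approximate analysis gives the oracle MSD ratio $s/M$. Here we keep the recursions of \cite{DL}, in which the sparsified estimate is the only state.

For a single Gaussian observation, uniform improvement is possible exactly when $M\ge3$ \cite{Stein56}. Its connection with recurrence and superharmonic functions is due to Brown \cite{Brown} and Stein \cite{Stein81}. George \cite{George} shrinks toward several subspaces by adding superharmonic priors, and we borrow this device. Bickel \cite{Bickel} studies minimax estimation subject to doing well at one point, and \cite{Manton} brings James--Stein shrinkage to state filtering. These results do not cover a shrinkage step that is fed back into an LMS recursion. Feedback makes the iterate behave like a draw from a posterior distribution, an interpretation known for stochastic gradient methods \cite{Mandt}, and the risk of a draw differs from that of a posterior mean.

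We make three contributions. (a) We derive a closed form for the small-step MSD, uniformly over $\theta_0$ and over a class of penalties that need not be convex, smooth or separable. (b) We construct penalties that strictly improve on plain diffusion for all $\theta_0$ at a fixed step-size, and that nearly attain the oracle MSD on every support. (c) We prove that their MSD curve is optimal, and that convex or separable penalties cannot gain without losing elsewhere.

Section II introduces the constants $r_n$, and Section III describes the strategies. The main results are in Section IV. Section V gives an explicit penalty and a tracking result, and Section VI lists what remains open. The proofs are in the appendices.

\section{Superharmonic Priors}

Let $\gamma$ be the standard Gaussian density on $\R^n$. A \emph{prior} is a nonzero positive measure $\pi$, possibly of infinite mass, for which $m=\pi*\gamma$ is finite everywhere. We identify a prior with its density when it has one. Its \emph{risk} is
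\begin{equation}\label{risk}
R_\pi(y)=\frac1{m(y)}\int\|x-y\|^2\gamma(x-y)\,\pi(dx)=n+\frac{\Delta m(y)}{m(y)},
\end{equation}
where the second equality uses $\Delta\gamma(x)=(\|x\|^2-n)\gamma(x)$. The flat prior has risk $n$. Hence $\pi$ is nowhere worse than the flat prior exactly when $m$ is superharmonic, that is, $\Delta m\le0$.

We use three classical facts about a positive superharmonic function on $\R^n$ \cite{AG}. Its average over a ball is at most its value at the center. It is constant if $n\le2$. If $n\ge3$, it is bounded below by a positive multiple of $\|y\|^{2-n}$ on $\|y\|\ge1$.

Set $r_0=0$ and
\begin{equation}\label{rn}
r_n=\inf\{R_\pi(0):\ \pi\text{ is a prior on }\R^n\text{ and }R_\pi(y)\le n\text{ for all }y\}.
\end{equation}

\head{Theorem 1 (The constants $r_n$)} \textit{We have $r_1=1$ and $r_2=2$. There is an absolute constant $c>0$ such that $c\,n^{-1/2}(\sqrt2/e)^n\le r_n\le2$ for all $n\ge3$. Moreover, $r_n^{1/n}\to\sqrt2/e\approx0.52$.}

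\begin{proof}
See Appendix A.
\end{proof}

\section{Penalized Diffusion Adaptation over Gaussian Markov Random Fields}

At time $k$, node $i$ observes $x_i[k]=u_i^T[k]\theta_0+v_i[k]$. The vector $v[k]$ is a zero-mean GMRF with precision matrix $B=\{b_{i,j}\}$, and $U[k]$ denotes the matrix with rows $u_i^T[k]$. With residuals $e_i=x_i[k]-u_i^T[k]\theta$, the local potentials of \cite{DL} are
\[
V_i(\theta)=\tfrac12b_{i,i}e_i^2+\sum_{j>i}b_{i,j}e_ie_j,\qquad\text{so that}\quad\sum_iV_i(\theta)=\tfrac12e^TBe .
\]
Let $Q=\{q_{j,i}\}$ and $W=\{w_{j,i}\}$ be nonnegative matrices with $Q\mathbf1=W^T\mathbf1=\mathbf1$. Starting from deterministic estimates, each node computes
\begin{equation}\label{adapt}
\psi_i[k]=\theta_i[k-1]-\mu_i\sum_jq_{j,i}\nabla V_j(\theta_i[k-1]).
\end{equation}
It then combines and sparsifies, in one of two orders:
\begin{equation}\label{orders}
\text{ACS:}\quad\theta_i[k]=T\Big(\sum_jw_{j,i}\psi_j[k]\Big),\qquad\qquad
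\text{ASC:}\quad\theta_i[k]=\sum_jw_{j,i}\,T(\psi_j[k]).
\end{equation}
When $T$ is the identity, both reduce to the plain adapt-then-combine (ATC) strategy. All our results hold for both orders, under the following assumptions.

\head{Assumption 1 (Network)} \textit{The matrix $W$ is primitive, and $\mu_i=\mu/p_i$, where $Wp=p$ and $\mathbf1^Tp=1$.}

\medskip
These step-sizes give every potential the same weight in the network average, as the likelihood requires. They are equal when $W$ is doubly stochastic.

\head{Assumption 2 (Data)} \textit{The pairs $(U[k],v[k])$ are i.i.d.\ over time. The matrix $U[k]$ is independent of $v[k]$ and has finite moments of all orders, and $H=\E\,U^T[k]BU[k]$ is positive definite.}

\head{Assumption 3 (Penalty)} \textit{The map $T$ is given by
\begin{equation}\label{prox}
T(x)=\arg\min_z\Big\{h_\mu(z)+\frac1{2\mu}\|z-x\|^2_{H^{-1}}\Big\}.
\end{equation}
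The penalty $h_\mu:\R^M\to\R$ is $L$-weakly convex, meaning that $h_\mu+\frac L2\|\cdot\|^2$ is convex, for some $L$ independent of $\mu$.}

\medskip
The minimizer is unique for small $\mu$. Apart from the bound $L$, the penalty may depend on $\mu$ in any way.

\head{Remark 1:} For white regressors, $H$ is a multiple of the identity and (\ref{prox}) is the ordinary proximal map. A separable penalty, $h_\mu(z)=\sum_jh_{\mu,j}(z_j)$, then gives an entrywise thresholding function. Assumption 3 includes the lasso rule of \cite{DL} with any threshold. It includes the $\ell_0$ rule whenever the largest slope of that rule is $1+O(\mu)$, as it is for a fixed regularized cost. It does not include the garotte or the discontinuous reweighted rule.

\section{Mean-Square Performance Analysis}

Define
\[
\MSD_i(\theta_0)=\limsup_{k\to\infty}\E\|\theta_i[k]-\theta_0\|^2,\qquad
\Gamma_i(\theta_0)=\MSD_i(\theta_0)/\MSD_i^\circ ,
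\]
where the superscript $\circ$ refers to ATC with the same step-sizes. We write every penalty in the scaled form
\begin{equation}\label{scale}
h_\mu(\theta)=\eps^2\phi(\theta/\eps),\qquad\eps=\sqrt{\mu/2},\qquad\pi=e^{-\phi}.
\end{equation}
The function $\phi$ may depend on $\mu$, and it is again $L$-weakly convex.

\subsection{Steady-State Performance}

\head{Theorem 2 (Steady-state MSD)} \textit{Suppose that $\phi$ is $L$-weakly convex and $L$-Lipschitz. Then, as $\mu\to0$,
\begin{equation}\label{msd}
\MSD_i(\theta_0)=\frac\mu2\big[R_\pi(\theta_0/\eps)+o(1)\big],
\end{equation}
uniformly in $i$, $\theta_0$ and $\phi$. In particular, $\MSD_i^\circ=\frac\mu2[M+o(1)]$.}

\begin{proof}
See Appendix B.
\end{proof}

The network does not appear in (\ref{msd}). The reason is that weighting by the true precision matrix makes the covariance of the gradient noise equal to the Hessian $H$. The formula also shows that, for these penalties, the advantage of ACS over ASC discussed in \cite[Remark 3]{DL} vanishes to first order.

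\subsection{Limits of Safe Strategies}

We call a family $\{h_\mu\}$ \emph{safe} if
\[
\limsup_{\mu\to0}\ \max_i\ \sup_{\theta_0\in\R^M}\Gamma_i(\theta_0)\le1 .
\]

\head{Theorem 3 (Converse)} \textit{Let $\{h_\mu\}$ be safe.}
\begin{itemize}
\item[(a)] \textit{For every subspace $\cS$ of dimension $s$, for almost every $\theta_0\in\cS$, and for every $i$,}
\[
\limsup_{\mu\to0}\Gamma_i(\theta_0)\ge\frac{s+r_{M-s}}M .
\]
\item[(b)] \textit{Suppose that $M\le2$, or that every $h_\mu$ is convex, or that every $h_\mu$ is separable. Then $\Gamma_i(\theta_0)\to1$ uniformly in $\theta_0$.}
\end{itemize}

\begin{proof}
See Appendix C.
\end{proof}

For $s=0$, part (a) is a statement about $\theta_0=0$. The exceptional null set is analogous to the one in Le Cam's theorem on superefficiency \cite{LeCam}. By part (b), an entrywise rule covered by Remark 1 that gains a fixed fraction at some vector must lose a fixed fraction at another.

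\subsection{Strategies That Always Gain}

Let $\mathbb S$ be a finite family of subspaces that contains $\{0\}$ and $\R^M$. Let $s(\theta_0)$ be the smallest dimension of a member of $\mathbb S$ containing $\theta_0$. For the family of all coordinate subspaces, $s(\theta_0)$ is the number of nonzero entries. Other families describe group-sparse or piecewise constant vectors.

\head{Theorem 4 (Uniform improvement)} \textit{Let $M\ge3$ and $\delta>0$. There is a smooth $\phi$, depending only on $\mathbb S$ and $\delta$, and there is $\mu_0>0$, such that the penalty (\ref{scale}) satisfies Assumption 3 and has the following properties.}
\begin{itemize}
\item[(a)] \textit{For every $\mu<\mu_0$, every node $i$ and every $\theta_0\in\R^M$, we have $\MSD_i(\theta_0)<\MSD_i^\circ$.}
\item[(b)] \textit{For every $i$ and $\theta_0$, with $s=s(\theta_0)$,}
\[
\limsup_{\mu\to0}\Gamma_i(\theta_0)\le\frac{s+r_{M-s}+\delta}M .
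\]
\end{itemize}

\begin{proof}
See Appendix D.
\end{proof}

Theorems 3 and 4 identify $(s+r_{M-s})/M$ as the optimal curve for safe strategies. An oracle that knows the support attains $s/M$. One or two zero entries therefore cannot be exploited safely, whereas the cost of safety decays exponentially as the number of zeros grows.

Part (a) compares the exact MSDs at a fixed step-size. It does not follow from (\ref{msd}) alone, because the gain tends to zero far from the subspaces. The proof needs an error bound that is small relative to the gain.

\head{Remark 2:} The learning curve is unchanged to first order. For a Lipschitz $\phi$, Lemma 1 in Appendix B gives $\E\|\theta_i[k]-\theta_i^\circ[k]\|^2=O(\mu)$ uniformly in $k$. For fixed $\theta_0$ and any $\delta>0$, the same appendix shows that the level (\ref{msd}) is reached after $(\frac12+\delta)\log(1/\mu)/(\mu\lambda_{\min}(H))$ iterations, as for ATC. The lower-order terms depend on the penalty and can be large.

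\section{Examples}

\emph{Example -- An explicit sparse penalty:} Let $M\ge3$ and $\eta=1/(10M)$, and define
\begin{equation}\label{explicit}
\pi(x)=\int_\eta^\infty(1+t)^{1/4}P_t(x)\,dt,\qquad
P_t(x)=\sum_{|A|\ge3}\eta^{M-|A|}\,t^{-|A|/2}e^{-\|x_A\|^2/(2t)} .
\end{equation}
Here $A$ ranges over subsets of $\{1,\dots,M\}$, and $x_A$ is the corresponding subvector. The sum equals $\prod_j(\eta+t^{-1/2}e^{-x_j^2/(2t)})$ minus the terms with $|A|\le2$, so it takes $O(M)$ operations for each $t$. The penalty requires no knowledge of the sparsity level.

\head{Theorem 5 (Explicit penalty)} \textit{The prior (\ref{explicit}) has property (a) of Theorem 4. Moreover, for every $s$,
\[
\sup_{\|\theta_0\|_0\le s}\ \limsup_{\mu\to0}\Gamma_i(\theta_0)\le\frac{s+3}M,\qquad
\limsup_{\mu\to0}\ \sup_{\|\theta_0\|_0\le s}\Gamma_i(\theta_0)\le\frac{20(s+1)\log(12M)}M .
\]}

\begin{proof}
See Appendix E.
\end{proof}

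The second bound also covers nonzero entries that are as small as the estimation noise.

\medskip
\emph{Example -- Tracking:} With a constant parameter, the MSD can always be lowered by adapting more slowly. This stops being true when the lag behind a drifting parameter is comparable to the gradient noise. A uniform improvement, by a weaker penalty, remains possible in that regime.

Let $\theta_0[k]=\theta_*+\eps\vartheta[k]$. The entries of $\vartheta$ are independent copies of a zero-mean stationary Gaussian sequence with variance at most $\sigma^2$, and they are independent of $U$ and $v$. The MSD is now measured from $\theta_0[k]$.

\head{Theorem 6 (Tracking)} \textit{Let $M\ge3$ and let $H$ be a multiple of the identity. For every $\sigma$ there are $\rho_0,\mu_0>0$ such that $\phi(x)=\frac14\log(\rho_0^2+\|x\|^2)$ gives $\MSD_i<\MSD_i^\circ$ for every $\mu<\mu_0$, every node, every $\theta_*$ and every spectrum of $\vartheta$.}

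\begin{proof}
See Appendix F.
\end{proof}

\section{Conclusions}

For $M\ge3$ and small step-sizes, diffusion LMS over a GMRF can be improved at every parameter vector by a memoryless sparsification step. Among safe weakly convex penalties, the optimal MSD curve exceeds the oracle curve by exactly $r_{M-s}/M$. Any safe first-order gain requires a penalty that is both nonconvex and nonseparable. The case $N=1$ gives the same conclusions for the stand-alone LMS filter.

Several questions remain. We have not given a numerical value for $\mu_0$. The converse does not cover maps outside Assumption 3, such as hard thresholding, or filters with additional state or variable step-sizes. Finally, Theorem 6 shows that a uniform gain exists under drift, but it does not determine the largest one.

\appendices

\section{Proof of Theorem 1}

For $n\le2$, a superharmonic $m$ is constant, so $r_n=n$. For $n\ge3$, the prior $\|x\|^{2-n}$ is superharmonic, and so is its convolution with $\gamma$. It has $R_\pi(0)=\int_0^\infty r^3e^{-r^2/2}dr\big/\int_0^\infty re^{-r^2/2}dr=2$. Hence $r_n\le2$.

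\emph{Lower bound.} Let $\pi$ be feasible in (\ref{rn}) with $n\ge3$, and let $x$ have law $\gamma\pi/m(0)$. Put $u=\|x\|^2$, so that $\E u=R_\pi(0)$. The constraint at $y$ reads $\E(\|x-y\|^2-n)e^{x^Ty}\le0$.

Let $F(z)$ be the mean of $e^{z\omega_1}$ for $\omega$ uniform on the unit sphere. Averaging the constraint over $\|y\|^2=n+1$ gives
\begin{equation}\label{sphere}
\E\,F(z)(u+1-2w)\le0,\qquad z=\sqrt{(n+1)u},\quad w=zF'(z)/F(z)\ge0 .
\end{equation}
We have $F''+(n-1)F'/z=F$, and $FF''\ge F'^2$ by Cauchy--Schwarz. Therefore $w^2+(n-1)w\le(n+1)u$. This implies $w\le2u$ always, and $w\le u/2$ when $u\ge2n+6$.

Let $F_*=F(\sqrt2(n+2))$. If $u\le2n+6$, then $1\le F(z)\le F_*$, and the integrand in (\ref{sphere}) is at least $F(z)(1-3u)\ge1-3F_*u$. For larger $u$ the integrand is positive, so the same bound holds. Thus $R_\pi(0)\ge1/(3F_*)$.

The density of $\omega_1$ is at most $\sqrt n(1-t^2)^{(n-3)/2}$. The maximum of $e^{\sqrt2t}\sqrt{1-t^2}$ is $e/\sqrt2$, attained at $t=1/\sqrt2$. Hence $F_*\le C\sqrt n(e/\sqrt2)^n$, which gives the lower bound.

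\emph{Upper bound.} Fix $\beta\in(1,2)$, and let $G(x)=\min(1,\sqrt{\beta n}/\|x\|)$. This function is superharmonic, with $\Delta G=-(n-3)\sqrt{\beta n}\,\|x\|^{-3}$ for $\|x\|^2>\beta n$. Take
\[
\pi=\kappa\delta_0+G-\mathbf1_{\{\|x\|^2\le\beta n\}}\ge0,\qquad\kappa\gamma(0)=e^{n/2}/n .
\]
With $u=\|y\|^2$ and $Y\sim\mathcal N(y,I)$,
\[
\Delta m(y)\le\frac{u-n}n\,e^{(n-u)/2}+n\Pr(\|Y\|^2\le\beta n)-(n-3)\sqrt{\beta n}\;\E\big[\|Y\|^{-3};\|Y\|^2>\beta n\big].
\]
If $u\le n-6\log n$, the first term is at most $-n$, so $\Delta m(y)\le0$.

Now let $u>n-6\log n$, with $n$ large. Choose $\lambda>0$ with $\beta(1+2\lambda)<2$. The bound $\E e^{-\lambda\|Y\|^2}\le e^{-\lambda(n+u)/(1+2\lambda)}$ gives $\Pr(\|Y\|^2\le\beta n)\le e^{-cu}$ for some $c>0$. Also $\Pr(\|Y\|^2\le4(n+u))\ge3/4$. So the third term is at most $-c'(n/u)^{3/2}$, while the first two are at most $o(1)(n/u)^{3/2}$, uniformly in $u$.

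Thus $\pi$ is feasible for large $n$. By the Chernoff bound,
\[
R_\pi(0)\le ne^{-n/2}\cdot n\Pr(\chi^2_{n+2}>\beta n)\le\beta n^2(\beta e^{-\beta})^{n/2}.
\]
Taking $n$th roots, letting $n\to\infty$ and then $\beta\uparrow2$ completes the proof.

\section{Proof of Theorem 2}

Write $-\sum_jq_{j,i}\nabla V_j(\theta)=g_i[k]-D_i[k](\theta-\theta_0)$. The matrix $D_i[k]$ depends only on $U[k]$, and $g_i[k]$ is linear in $v[k]$. Since $Q\mathbf1=\mathbf1$, we have $\sum_iD_i=U^TBU$ and $\sum_ig_i=U^TBv$. The last vector has covariance $H$.

Let $\mathcal W=W^T\otimes I$ and $\mathcal D[k]=\mathrm{diag}\{D_i[k]/p_i\}$. For a block vector $z$, let $\bar z=\sum_ip_iz_i$ and $\check z_i=z_i-\bar z$, as in the centroid decomposition of \cite{ChenSayed}. Put $y=\theta_0/\eps$ and $\xi_i=(\theta_i-\theta_0)/\eps$. Let $y+\chi_j[k]$ be the output of $T$ at node $j$, divided by $\eps$.

The optimality condition in (\ref{prox}) is $T(x)\in x-\mu H\partial h_\mu(T(x))$. So, in either order, $\xi$ solves
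\begin{equation}\label{lin}
z[k]=\mathcal W(I-\mu\mathcal D[k])z[k-1]+\mu f[k]+\sqrt\mu\,n[k].
\end{equation}
Here $n=\sqrt2\,\mathcal W\,\mathrm{col}\{g_i/p_i\}$, so that $\bar n=\sqrt2\,U^TBv$. Each $f_i[k]$ is a convex combination of vectors from the sets $-H\partial\phi(y+\chi_j[k])$. In particular, $f$ is bounded.

Below, $\|\cdot\|_q$ is the $L^q$ norm of a random vector. Constants do not depend on $\mu$, $k$ or $\theta_0$.

\head{Lemma 1} \textit{Fix $q\ge2$ and $0<\lambda<\lambda_{\min}(H)$. Consider (\ref{lin}) with any adapted $f$ and any martingale differences $n$ such that $\|f[k]\|_q+\|n[k]\|_q\le K$. For all small $\mu$:}
\begin{itemize}
\item[(a)] \textit{If $f=n=0$, then $\|z[k]\|_q\le Ce^{-\lambda\mu k}\|z[0]\|_q$.}
\item[(b)] \textit{If $z[0]=0$, then $\|z[k]\|_q\le CK$, and}
\[
\Big\|z_i[k]-\sum_{j=1}^k(I-\mu H)^{k-j}\big(\mu\bar f[j]+\sqrt\mu\,\bar n[j]\big)\Big\|_q\le C\sqrt\mu\,K .
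\]
\end{itemize}

\begin{proof}
For (b), let $Z$ be the maximum of $\|z[k]\|_q$ over a finite horizon. The powers of $W^T-\mathbf1p^T$ decay geometrically, and $\mathcal D[k]$ is independent of $z[k-1]$. Hence $\|\check z[k]\|_q\le C(\mu Z+\sqrt\mu K)$. Averaging (\ref{lin}) gives
\begin{equation}\label{avg}
\bar z[k]=(I-\mu H)\bar z[k-1]+\mu\bar f[k]+\sqrt\mu\,\bar n[k]-\mu(U^TBU-H)\bar z[k-1]-\mu\sum_iD_i\check z_i[k-1].
\end{equation}
Unroll this recursion. For martingale differences, Burkholder's inequality gives $\|\sum_jY_j\|_q\le C(\sum_j\|Y_j\|_q^2)^{1/2}$. The four forcing terms therefore contribute $O(K)$, $O(K)$, $O(\sqrt\mu Z)$ and $O(\mu Z+\sqrt\mu K)$. So $Z\le CK+C\sqrt\mu Z$, and both claims follow.

For (a), the same estimates with $Z=\max_ke^{\lambda\mu k}\|z[k]\|_q$ give $Z\le C\|z[0]\|_q+C\sqrt\mu Z$.
\end{proof}

We now use the weak convergence method \cite{KY}. Take any sequence $\mu\to0$, with arbitrary $y_\mu$ and $\phi_\mu$. By the Arzel\`a--Ascoli theorem, along a subsequence $\phi_\mu(y_\mu+\cdot)-\phi_\mu(y_\mu)$ converges locally uniformly to some $\phi_*$. Let $\nu$ be the probability density proportional to $e^{-\phi_*}\gamma$. Dominated convergence gives $R_{\pi_\mu}(y_\mu)\to\int\|x\|^2d\nu$.

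Let $k_\mu$ be any times such that $e^{-\lambda\mu k_\mu}(1+\|\xi[0]\|)\le\mu^\delta$, for a fixed $\delta\in(0,\frac12]$. It suffices to prove that $\xi_i[k_\mu]$ converges in law to $\nu$. Indeed, Lemma 1 bounds its fourth moment, and $k_\mu$ can be chosen to approach the limit superior that defines $\MSD_i$.

Fix $\tau>0$, and consider $\Xi_\mu(t)=\bar\xi[k_\mu+\lfloor t/\mu\rfloor]$ on $[-\tau,0]$. On this window, Lemma 1 shows that $\xi_j-\bar\xi$ is $O(\mu^\delta)$ in every $L^q$. The same holds for $\chi_j-\bar\xi$, since adaptation moves a scaled estimate by $O(\sqrt\mu)$ and $T$ moves it by $O(\mu)$. Taking $q>1/\delta$, the maxima of these differences over the window tend to zero in probability. The partial sums of the last two terms in (\ref{avg}) also tend to zero.

By Donsker's theorem, $\Xi_\mu$ is tight, and each limit satisfies
\[
d\Xi=(-H\Xi+\beta_t)\,dt+(2H)^{1/2}d\mathcal B_t ,
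\]
where $\beta_t$ is bounded and adapted and $\mathcal B$ is a Brownian motion. By Girsanov's theorem, $\Xi(t)$ has a density for $t>-\tau$. Thus $\phi_*$ is almost surely differentiable at $\Xi(t)$ for almost every $t$.

At a point where $\phi_*$ is differentiable, subgradients of the recentered $\phi_\mu$ at converging points tend to $\nabla\phi_*$. This is \cite[Theorem 24.5]{Rock}, applied after adding $\frac L2\|\cdot\|^2$. Skorokhod's representation and dominated convergence now give $\beta_t=-H\nabla\phi_*(\Xi(t))$.

This nondegenerate diffusion is reversible with respect to $\nu$, and its drift is a bounded perturbation of $-H\Xi$. Harris' theorem \cite{MT}, with Lyapunov function $\|x\|^2$, shows that its law converges to $\nu$ uniformly over initial laws with bounded second moment. The bound on $\E\|\Xi(-\tau)\|^2$ from Lemma 1 does not depend on $\tau$. Letting $\tau\to\infty$ shows that every limit law of $\xi_i[k_\mu]$ equals $\nu$.

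\section{Proof of Theorem 3}

\emph{Step 1: safety bounds the slope.} For small $\mu$, safety gives $\limsup_k\E\|\xi_i[k]\|^2\le2M$ for all $i$ and $\theta_0$. Fix a point $x$ and a nonzero $a\in\partial\phi(x)$. Run the strategy with $y=x+(\sqrt{2M}+1)a/\|a\|$.

If $T$ maps a scaled input $z$ to $z'$, then $z=z'+\mu Ha'$ with $a'\in\partial\phi(z')$. Weak convexity gives $(a'-a)^T(z'-x)\ge-L\|z'-x\|^2$. Hence
\[
\|z-x\|^2_{H^{-1}}\ge(1-C\mu)\|z'-x\|^2_{H^{-1}}+2\mu\,a^T(z'-x).
\]
Let $\mathcal L[k]=\sum_ip_i\E\|y+\xi_i[k]-x\|^2_{H^{-1}}$, which is at most $C$ for large $k$. Adaptation increases this quantity by at most $C\mu$. Combination does not increase it, by convexity and $Wp=p$, and it preserves the $p$-average. In either order, for large $k$,
\[
(1-C\mu)\mathcal L[k]+2\mu\,a^T(y-x+\E\bar\xi[k])\le\mathcal L[k-1]+C\mu .
\]
The inner product is at least $\|a\|/2$ for large $k$. Averaging over time gives $\|a\|\le C$. So the functions $\phi_\mu$ are uniformly Lipschitz, and Theorem 2 applies after enlarging $L$.

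Call any locally uniform limit of $\phi_\mu(y_\mu+\cdot)-\phi_\mu(y_\mu)$, as $\mu\to0$, a \emph{limit penalty}. The risks converge locally uniformly as well. By safety, the function $m$ of every limit penalty is superharmonic.

\emph{Step 2: part (b).} By compactness, it suffices to show that each such $m$ is constant. This is immediate for $M\le2$.

If the limit penalty is convex, then $m$ is log-concave by Pr\'ekopa's theorem. A nonconstant log-concave function decays at least exponentially along some ray. This contradicts $m(y)\ge c\|y\|^{2-M}$.

If the limit penalty is separable, then $m=\prod_jm_j(y_j)$ and $\sum_j\sup(m_j''/m_j)\le0$. A positive concave function on $\R$ is constant, so none of these suprema is negative. They are therefore all zero, and each $m_j$ is concave, hence constant.

\emph{Step 3: part (a).} Let $n=M-s$, $r<r_n$ and $\mu_1>0$. Consider the closed set
\[
E=\{\theta_0\in\cS:\ R_{\pi_\mu}(\theta_0/\eps)\le s+r\text{ for all }\mu<\mu_1\}.
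\]
The points that violate (a) lie in countably many such sets, so it suffices to show that $E$ is null.

Suppose otherwise, and let $\theta_*$ be a density point of $E$. Every point of $\cS$ is then a limit of points of $(E-\theta_*)/\eps$. A limit penalty with $y_\mu=\theta_*/\eps$ therefore satisfies
\begin{equation}\label{onS}
\Delta m\le0\ \text{ on }\R^M,\qquad\Delta m\le(r-n)m\ \text{ on }\cS .
\end{equation}
For $s=0$ this already contradicts (\ref{rn}), so let $s\ge1$.

Since $\log\pi$ is Lipschitz, so is $\log m$, and $\pi$, $\nabla m$ and $\nabla^2m$ are all $O(m)$. The mean value inequality gives
\[
m(y)\le C\int_{\|x\|\le\|y\|+1}m(x)\,dx\le C'(1+\|y\|)^Mm(0).
\]
Write $y=(y',y'')\in\cS\times\cS^\perp$. Put $w(y')=\exp(-\tau\sqrt{1+\|y'\|^2})$, so that $|\Delta w|\le C\tau w$ for $0<\tau\le1$. Define $m_\tau(y'')=\int m(y',y'')w(y')\,dy'$. Then $m_\tau=\pi_\tau*\gamma$ on $\R^n$, where $\pi_\tau(x'')=\int\pi(x',x'')(w*\gamma)(x')\,dx'$ has an $L$-Lipschitz logarithm.

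Integrating by parts in $y'$ and using (\ref{onS}), we obtain
\[
\Delta m_\tau\le C\tau\,m_\tau,\qquad\Delta m_\tau(0)\le(r-n+C\tau)\,m_\tau(0).
\]
If $n=0$, the second inequality fails for small $\tau$, because $r<0$. If $n\ge1$, normalize $\pi_\tau(0)=1$ and take a locally uniform limit as $\tau\to0$. The limit is feasible in (\ref{rn}) and has risk at most $r<r_n$ at the origin, a contradiction.

\section{Proof of Theorem 4}

Call a smooth prior \emph{regular} if there are a $1$-Lipschitz function $\rho\ge1$ and constants $c,C>0$ such that
\begin{equation}\label{regular}
\pi\ge c\rho^{-1/2},\qquad\|\nabla^j\pi\|\le C\rho^{-1/2-j}\quad(0\le j\le3),\qquad\Delta m\le-c\rho^{-5/2}.
\end{equation}
Then $\|\nabla^j\log\pi\|\le C\rho^{-j}$ for $1\le j\le3$. So $\phi=-\log\pi$ satisfies the hypotheses of Theorem 2.

\head{Lemma 2} \textit{Every regular prior on $\R^M$ has property (a) of Theorem 4.}

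\begin{proof}
Write $\rho=\rho(y)$, $a=\nabla\log\pi(y)$ and $J=\nabla^2\log\pi(y)$. Since $\rho(y+x)\ge\rho/(1+\|x\|)$, we have $m(y)\le C\rho^{-1/2}$ and $\Delta\pi(y)=\Delta m(y)+O(\rho^{-7/2})$. Consequently,
\begin{equation}\label{gain}
R_\pi(y)\le M-c\rho^{-2},\qquad\|a\|^2+\tr J=\frac{\Delta\pi(y)}{\pi(y)}\le-c\rho^{-2}+O(\rho^{-3}).
\end{equation}
We claim that, for large $k$,
\begin{equation}\label{far}
\E\|\xi_i[k]\|^2-\E\|\xi_i^\circ[k]\|^2=\|a\|^2+\tr J+O(\rho^{-3}+\sqrt\mu\,\rho^{-2}).
\end{equation}
Given (\ref{far}), choose $\rho_0$ large and then $\mu$ small. Whenever $\rho\ge\rho_0$, the difference is at most $-c\rho^{-2}/2$. Whenever $\rho<\rho_0$, the first bound in (\ref{gain}) and the uniformity in Theorem 2 give the result.

To prove (\ref{far}), run both strategies on the same data from the same initial estimates. The difference $d=\xi-\xi^\circ$ solves (\ref{lin}) with forcing $f$ and with $n=0$. All estimates below are for large $k$. By Lemma 1(a), bounds on the forcing are then needed only for large $k$.

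The vectors $\chi_j$ are bounded in $L^{10}$. Hence $\|f\|_2=O(\rho^{-1})$ and $\|d\|_2=O(\rho^{-1})$, and so $\chi_j=\bar\xi^\circ+O(\rho^{-1}+\sqrt\mu)$ in $L^2$. Taylor's formula gives $\|\nabla\log\pi(y+x)-a-Jx\|\le C\rho^{-3}(1+\|x\|)^5$. Therefore, in $L^2$,
\[
f_i[k]=Ha+HJ\bar\xi^\circ[k]+O(\rho^{-3}+\sqrt\mu\,\rho^{-2}).
\]
Let $d=d^0+d^1+d^2$ be the responses to these three terms. Let $\omega[k]=(I-\mu H)\omega[k-1]+\sqrt\mu\,\bar n[k]$, with $\omega[0]=0$. Lemma 1 gives, in $L^2$,
\begin{align*}
\xi_i^\circ&=\omega+O(\sqrt\mu),&d_i^0&=a+O(\sqrt\mu\,\rho^{-1}),\\
d_i^1[k]&=\sum_{l=0}^{k-1}\mu(I-\mu H)^lHJ\,\omega[k-l]+O(\sqrt\mu\,\rho^{-2}),&d_i^2&=O(\rho^{-3}+\sqrt\mu\,\rho^{-2}).
\end{align*}
The left side of (\ref{far}) equals $\E\|d_i\|^2+2\E\,d_i^T\xi_i^\circ$. The first term is $\|a\|^2$ within the stated error.

The cross term with $d^0$ needs an exact cancellation, since an error of order $\sqrt\mu\,\rho^{-1}$ would be too large. The vector $d^0$ depends only on the regressors. Given the regressors, the mean of $\xi^\circ[k]$ is the homogeneous solution of (\ref{lin}), which tends to zero in $L^2$. Hence $\E\,(d_i^0)^T\xi_i^\circ\to0$ as $k\to\infty$.

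Finally, the covariance of $\omega$ tends to $\Sigma=(I-\mu H/2)^{-1}$. Up to $O(\sqrt\mu\,\rho^{-2})$, the quantity $2\E\,(d_i^1)^T\xi_i^\circ$ therefore equals
\[
2\mu\sum_{l\ge0}\tr\big[(I-\mu H)^{2l}HJ\Sigma\big]=\tr J+O(\mu\rho^{-2}).
\]
This proves (\ref{far}).
\end{proof}

\head{Lemma 3} \textit{For $n\ge3$, the infimum in (\ref{rn}) is approached by priors that are regular with $\rho(x)=\sqrt{1+\|x\|^2}$.}

\begin{proof}
Let $\pi$ be feasible. Averaging over rotations preserves feasibility and $R_\pi(0)$, so we may assume that $m$ is radial. It is then nonincreasing in the radius, hence bounded, and $\pi$ has uniformly bounded mass on unit balls. Convolving $\pi$ with a narrow Gaussian preserves feasibility and changes $R_\pi(0)$ arbitrarily little. We may thus assume that $\pi$ is smooth, and bounded together with all its derivatives.

Let $m_\infty=\lim_{r\to\infty}m(r)$. Since $r^{n-1}|m'(r)|$ is nondecreasing, integration from $r$ to infinity gives
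\begin{equation}\label{flux}
r|m'(r)|\le(n-2)(m(r)-m_\infty).
\end{equation}
For $0<\tau<\frac12$, put $\alpha=\sqrt{1-\tau}$ and
\[
\pi_\tau(x)=\alpha^{-n}\big(\pi(x/\alpha)-m_\infty\big)e^{-\tau\|x\|^2/(2\alpha^2)}.
\]
This is a Schwartz function. The identity $\|y-\alpha x\|^2+\tau\|x\|^2=\|\alpha y-x\|^2+\tau\|y\|^2$ gives
\[
m_\tau(y):=(\pi_\tau*\gamma)(y)=(m(\alpha y)-m_\infty)\,e^{-\tau\|y\|^2/2}.
\]
Let $G(x)=(1+\|x\|^2)^{-1/4}$. By $\Delta m\le0$ and (\ref{flux}),
\begin{equation}\label{bad}
\Delta m_\tau(y)\le\tau(m(\alpha y)-m_\infty)(n+\tau\|y\|^2)e^{-\tau\|y\|^2/2}\le C_n\tau(m(\alpha y)-m_\infty)\,G(\sqrt\tau y)^5 .
\end{equation}
Direct differentiation gives $\Delta G\le-G^5/4$. Hence, for $0<t\le1$,
\begin{equation}\label{good}
\Delta\big[G(\sqrt t\,\cdot)*\gamma\big](y)\le-c_nt\,G(\sqrt t\,y)^5 .
\end{equation}

For $\zeta>0$, define
\[
\tilde\pi(x)=\pi_\tau(x)+(m_\infty+\zeta)G(\sqrt\tau x)+\zeta G(x).
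\]
For small $\tau$ we have $\alpha^{-n}m_\infty\le m_\infty+\zeta$. The sum of the first two terms is then nonnegative, so $\tilde\pi\ge\zeta G$.

Choose $r_*$ with $C_n(m(r_*/2)-m_\infty)\le c_n\zeta$. For $\|y\|\ge r_*$, the second term of $\tilde\pi$ absorbs (\ref{bad}), by (\ref{good}). For $\|y\|<r_*$, the bound (\ref{bad}) is $O(\tau)$, and half of the third term absorbs it when $\tau$ is small. Thus $\Delta(\tilde\pi*\gamma)\le-c_n\zeta G^5/2$. The derivative bounds in (\ref{regular}) hold for each of the three terms, so $\tilde\pi$ is regular.

Letting $\tau\to0$ and then $\zeta\to0$, the values of $\tilde\pi*\gamma$ and of its Laplacian at the origin tend to $m(0)$ and $\Delta m(0)$. Hence $R_{\tilde\pi}(0)\to R_\pi(0)$.
\end{proof}

For $3\le n\le M$, use Lemma 3 to choose a radial regular prior $\pi_n$ on $\R^n$ with $R_{\pi_n}(0)\le r_n+\delta/2$. Normalize it so that $(\pi_n*\gamma)(0)=1$. Let $\Pi_\cS$ be the orthogonal projection onto $\cS^\perp$, and set
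\[
\pi(x)=\sum_{\cS\in\mathbb S,\ \dim\cS\le M-3}\eta^{\dim\cS}\,\pi_{M-\dim\cS}(\Pi_\cS x).
\]
The sum includes $\cS=\{0\}$. Let $\rho(x)$ be the minimum of $\sqrt{1+\|\Pi_\cS x\|^2}$ over the subspaces in the sum. Every term satisfies the derivative bounds in (\ref{regular}) and contributes a negative amount to $\Delta m$. The minimizing term supplies the other two bounds. So $\pi$ is regular, and Lemma 2 proves (a).

If $s\ge M-2$, then $s+r_{M-s}=M$, and (b) follows from (a). Otherwise, let $y=\theta_0/\eps$ and $\mu\to0$. The terms with $\theta_0\notin\cS$ disappear from both $m(y)$ and $\Delta m(y)$. Hence $R_\pi(y)$ tends to the average of $\dim\cS+R_{\pi_{M-\dim\cS}}(0)$ over the subspaces in the sum that contain $\theta_0$, with weights proportional to $\eta^{\dim\cS}$. Since $\mathbb S$ is finite, one small $\eta$ makes this at most $s+r_{M-s}+\delta$ for all $\theta_0$. Theorem 2 now gives (b).

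\section{Proof of Theorem 5}

We have $P_t*\gamma=P_{1+t}$ and $\Delta P_t=2\partial_tP_t$. With $t_0=1+\eta$, integration by parts gives
\[
m=\int_{t_0}^\infty t^{1/4}P_t\,dt,\qquad\Delta m\le-\frac12\int_{t_0}^\infty t^{-3/4}P_t\,dt .
\]
Let $\rho_A=\sqrt{1+\|x_A\|^2}$ and $\rho=\min_{|A|=3}\rho_A$. Rescaling $t$ by $\rho_A^2$ shows that the term of $\pi$ indexed by $A$ is of exact order $\rho_A^{5/2-|A|}$, with $j$th derivatives $O(\rho_A^{5/2-|A|-j})$. Its contribution to $\Delta m$ is at most $-c\rho_A^{1/2-|A|}$. So (\ref{regular}) holds, and Lemma 2 applies.

Both remaining bounds increase with $s$ and are trivial for $s\ge M-2$. Assume therefore that the zero set $A_0$ of $\theta_0$ has exactly $M-s\ge3$ elements. By (\ref{risk}),
\begin{equation}\label{mix}
R_\pi(y)=\E\big[M-|A|/t+\|y_A\|^2/t^2\big],
\end{equation}
where $(A,t)$ has density proportional to $\eta^{M-|A|}t^{1/4-|A|/2}e^{-\|y_A\|^2/(2t)}$ on $|A|\ge3$, $t\ge t_0$.

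\emph{First bound.} For fixed $\theta_0$ and $\mu\to0$, only the sets $A\subseteq A_0$ remain. Given $|A|=\ell$, we have $\E[1/t]=(2\ell-5)/((2\ell-1)t_0)$. Hence
\[
\E[\ell-\ell/t]\le\frac{4\ell}{2\ell-1}+\ell\eta\le\frac52 .
\]
Let $j=|A_0|-|A|$. The weight of $A$ relative to $A_0$ is at most $e^{1/20}\eta^j(1+2j)$, and there are at most $M^j/j!$ such sets. Therefore
\[
\E j\le e^{1/20}\sum_{j\ge1}\frac{j(1+2j)}{10^j\,j!}=0.32\,e^{0.15}<\frac12 .
\]
The limit of (\ref{mix}) is thus at most $s+3$.

\emph{Second bound.} The bracket in (\ref{mix}) is at most $\mathcal E=M-|A|+|A|\log t+\|y_A\|^2/t$. We use an entropy bound of the kind found in \cite{LB}. Let
\[
Z(\beta)=\sum_{|A|\ge3}(\eta\sqrt e)^{M-|A|}\int_{t_0}^\infty t^{1/4}e^{-\beta\mathcal E/2}\,dt .
\]
Then $Z(1)$ normalizes the law of $(A,t)$, and Jensen's inequality gives $\E\mathcal E\le20\log(Z(0.9)/Z(1))$. Since $|A|\ge3$, we have $Z(0.9)\le10(1+\eta\sqrt e)^M\le12$. The term $A=A_0$ gives $Z(1)\ge\eta^s\int_{t_0}^\infty t^{-M/2}dt\ge\eta^s/M$.

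Hence $R_\pi(y)\le20(s+1)\log(12M)$ for every $s$-sparse $y$. Theorem 2 converts both bounds into the stated ones.

\section{Proof of Theorem 6}

Let $y=\theta_*/\eps$, $\xi_i=(\theta_i-\theta_*)/\eps$ and $\rho(x)=\sqrt{\rho_0^2+\|x\|^2}$, with $\rho_0\ge1$. Then $\pi=\rho^{-1/2}$ satisfies the derivative bounds in (\ref{regular}), with constants independent of $\rho_0$. In the notation of Lemma 2, $\|a\|^2+\tr J\le-\rho^{-2}/4$. In particular, $\tr J<0$.

The drift adds $\mathcal W\mathcal D[k](\mathbf1\otimes\vartheta[k])$ to the forcing $f$ in (\ref{lin}). This term is bounded in every $L^q$, and it is common to $\xi$ and $\xi^\circ$. The decomposition $d=d^0+d^1+d^2$ therefore remains valid, with the same estimates for $d^0$ and $d^2$.

Write $H=cI$, and let $F$ be the filter with impulse response $\mu c(1-\mu c)^l$. Lemma 1, together with the martingale bound for $(U^TBU-H)\vartheta$, gives
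\[
\xi_i^\circ-\vartheta=\omega+(F-1)\vartheta+O(\sqrt\mu),\qquad d_i^1=J(F\omega+F^2\vartheta)+O(\sqrt\mu\,\rho^{-2}).
\]
The cross term with $d^0$ still tends to zero, because $\vartheta$ has mean zero and is independent of the regressors. The processes $\omega$ and $\vartheta$ are independent. So (\ref{far}), for errors measured from $\vartheta[k]$, acquires one additional term $\kappa\,\tr J$, with
\[
\kappa=2\int\mathrm{Re}\big[(\hat F^*-1)\hat F^2\big]\,dS .
\]
Here $\hat F$ is the frequency response of $F$, and $S$ is the spectral measure of one entry of $\vartheta$.

Put $u=\mathrm{Re}\,\hat F\in[0,1]$. A direct calculation gives $(2-\mu c)|\hat F|^2=2u-\mu c$. The integrand is therefore $u|\hat F|^2-2u^2+|\hat F|^2=u(1-u)+O(\mu)$. Hence $\kappa\ge-C\mu$, and $\kappa\,\tr J\le C\mu\rho^{-2}$.

The difference of the scaled mean-square errors is thus at most $-\rho^{-2}/4+O(\rho^{-3}+\sqrt\mu\,\rho^{-2})$ for large $k$. Since $\rho\ge\rho_0$, it is at most $-\rho^{-2}/8$ for every $y$ once $\rho_0$ is large and $\mu$ is small.

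\end{document}
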